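\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Worst-Case Sample Complexity of Non-Adaptive Empirical Value Learning in an RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of simulator queries needed to learn the optimal value function of a discounted Markov decision process in the reproducing kernel Hilbert space (RKHS) setting of Haskell, Jain, Sharma and Yu. The assumption is a source condition: the mean empirical Bellman update of every function in the unit ball lies in the range of the kernel's integral operator, with a uniform norm bound. Let $H=1/(1-\gamma)\geq4$, and let $\eps$ be the accuracy relative to the largest possible value. Their sup-norm guarantee uses $\tilde O(H^{9}/\eps^{8})$ queries. We construct a universal kernel for which every algorithm needs $\tilde\Omega(\eps^{-6})$ queries in the sup-norm, and every non-adaptive algorithm needs $\tilde\Omega(H^{4}/\eps^{4})$ queries even in $\cL_1$. For a fixed number of actions and a fixed norm bound, empirical value learning with a reused sample attains these rates for every bounded continuous kernel, with no coverage assumption. In the worst case over kernels, the non-adaptive complexity is therefore $\tilde\Theta(H^{4}/\eps^{4})$ in $\cL_p$ for finite $p$, and $\tilde\Theta(H^{4}/\eps^{4}+\eps^{-6})$ in the sup-norm. A key step is to show that the source condition forces all transition laws to be dominated by a single measure, with a dimension-free constant.
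\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate dynamic programming for a continuous state Markov decision process (MDP) often alternates between two steps: simulate the Bellman update at finitely many states, and fit a function to the results. Haskell, Jain, Sharma and Yu \cite{hjsy} call this empirical value learning (EVL). One of their algorithms, EVL+RKHS, fits by ridge regression in a reproducing kernel Hilbert space (RKHS). Its guarantee \cite[Theorem 3]{hjsy} is in the sup-norm and involves neither a concentrability coefficient nor the spectrum of the kernel. Scale the values to lie in $[0,1]$ and put $H=1/(1-\gamma)$. For accuracy $\eps$, the guarantee asks for $\tilde O(H)$ iterations, each with $\tilde O(H^6/\eps^6)$ states and $\tilde O(H^2/\eps^2)$ next states per state and action. The total is $\tilde O(H^9/\eps^8)$ simulator queries. The authors also report that an $\cL_p$ analysis of this algorithm has been hard to obtain.

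In this paper, we determine how far this guarantee can be improved. We work under the source condition of \cite{hjsy}, with its norm bound made explicit. We fix this bound and the number of actions, and take the worst case over kernels. Among algorithms that choose their queries non-adaptively, as EVL does, the optimal number of queries is
\[
\tilde\Theta\left(\frac{H^4}{\eps^4}\right)\ \text{ in }\cL_p,\ p<\infty,
\qquad\qquad
\tilde\Theta\left(\frac{H^4}{\eps^4}+\frac{1}{\eps^6}\right)\ \text{ in the sup-norm.}
\]
The term $\eps^{-6}$ is necessary for adaptive algorithms as well. Thus the sixth power in \cite{hjsy} cannot be removed from the total, but it need not multiply any power of the horizon.

We now discuss the closest work. For finite MDPs, the optimal rate in our units is $\tilde\Theta(H/\eps^2)$ per state-action pair \cite{azar}. Munos and Szepesv\'ari \cite{munos} give $\cL_p$ bounds for fitted value iteration under concentrability. They include a single-sample variant, analyzed by covering the whole function class. Under completeness and concentrability, \cite{gaps} obtains the horizon factors $H$ for generative access and $H^2$ for offline data. For general kernels, Long, Han and E \cite{lhe} bound the finite-horizon policy error by $\tilde O(H^3n^{-1/4})$, with unit rewards and $Hn$ samples, when the sampling distribution covers the dynamics. Long and Han \cite{lh} give upper and lower bounds for noisy RKHS rewards in terms of a measure of distribution mismatch. Yeh et al.\ \cite{yeh} analyze kernel Q-learning with a non-adaptive design under eigenvalue decay, and leave the optimal dependence on $\gamma$ open. Minimax rates are known for kernel policy evaluation under the stationary distribution \cite{duan}, and for regret with Sobolev kernels as a function of the number of episodes \cite{hu}. In passive regression, the exponent six goes back to \cite{smale}. Lower bounds in the RKHS norm appear in \cite{blanchard,fischer}, but they do not imply lower bounds in the weaker sup-norm. To our knowledge, bounds that match in both $H$ and $\eps$ were not available for general kernels without coverage.

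Our lower bounds build on two known devices: the hypercube of linear bandit theory \cite[Chapter 24]{lattimore} and the slowly leaking self-loop of \cite{azar}. In a finite MDP, such a loop has small variance, which saves a factor of $H$. We hide the looping state among many noisier states that carry the same signal, so that a non-adaptive design loses this saving. For the upper bound, we prove that the source condition implies uniform concentrability with respect to some unknown measure. The Bellman operator then halves distances outside a subspace of bounded dimension. As a result, all approximate trajectories of value iteration lie in a set of polylogarithmic entropy, and one sample can serve for every iteration. This last step adapts the squeezing argument used for attractors of dissipative equations \cite{temam}.

The main contribution is the pair of lower bounds, together with the proof that a small modification of EVL+RKHS attains them. A second contribution is the concentrability theorem, which also bounds from below the constant in the source condition, for every kernel.

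Section \ref{sec:prelim} sets up the model. Section \ref{sec:main} states the lower bounds, the algorithm and its guarantee. Section \ref{sec:analysis} gives the analysis, and the supporting results are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $(\bS,\bA,Q,c,\gamma)$ be a discounted MDP with compact state space $\bS\subset\mathbb R^d$ and $A=|\bA|$ actions. Throughout, $H=1/(1-\gamma)\geq4$ and $0\leq c\leq1/H$. Write $Q_{s,a}v=\int v(x)\,Q(dx\,|\,s,a)$. The Bellman operator
\[
[Tv](s)=\min_{a\in\bA}\{c(s,a)+\gamma\,Q_{s,a}v\}
\]
is a $\gamma$-contraction in $\|\cdot\|_\infty$ and preserves the set of measurable $[0,1]$-valued functions. Its fixed point is the optimal value function $v^*$. For a probability measure $\rho$, the norm of $\cL_p(\rho)$ is written $\|\cdot\|_{p,\rho}$.

The mean of the empirical Bellman update, called $f_M$ in \cite{hjsy}, is
\[
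[T_Mv](s)=\E\min_{a\in\bA}\Big\{c(s,a)+\frac{\gamma}{M}\sum_{m=1}^Mv(X_m^{s,a})\Big\},
\]
where the $X_m^{s,a}\sim Q(\cdot\,|\,s,a)$ are independent. If $A=1$, then $T_M=T$. In general, bounding the largest of the $A$ sampling errors by their Euclidean norm gives
\begin{equation}\label{eq:jensen}
\|T_Mv-Tv\|_\infty\leq\sqrt{A/M}\qquad\text{whenever }\|v\|_\infty\leq1.
\end{equation}

Let $\mu$ be a probability measure on $\bS$. Let $K$ be a continuous positive semidefinite kernel with $K(s,s)\leq1$ and RKHS $\cH$, so that $\|f\|_\infty\leq\|f\|_\cH$. The kernel is \emph{universal} if $\cH$ is dense in the continuous functions. Put
\[
L_K\alpha=\int K(\cdot,x)\alpha(x)\,\mu(dx),\qquad
\cB_R=\{L_K\alpha:\|\alpha\|_{2,\mu}\leq R\}.
\]
As an operator on $\cL_2(\mu)$, $L_K$ is positive with trace at most one. Also $\|L_K\alpha\|_\cH^2=\langle\alpha,L_K\alpha\rangle_\mu$, so every $f\in\cB_R$ has $\|f\|_\cH\leq R$.

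\begin{assumption}\label{as:source}
There is an $R\geq1$ such that $T_Mv\in\cB_R$ for all $M\geq1$ and all measurable $v$ with $\|v\|_\infty\leq1$.
\end{assumption}

This is \cite[Assumption 2]{hjsy} with a uniform bound on $\alpha$. The bound is implicit there: the constant $C_K$ of \cite[Theorem 3]{hjsy} comes from \cite[Corollary 5]{smale}, where it depends on $\|\alpha\|_{2,\mu}$, and the same constant is used for all $v$ and $M$.

An algorithm knows $\bS,\bA,K,\mu,c,\gamma$ and $R$, but not $Q$. A \emph{query} $(s,a)$ returns an independent draw from $Q(\cdot\,|\,s,a)$. Query counts below are worst-case counts.

\begin{definition}
An algorithm is \emph{$\eps$-accurate} in a norm $\|\cdot\|$ on a class of MDPs if, for each MDP in the class, its output $\hat v$ satisfies $\|\hat v-v^*\|\leq\eps$ with probability at least $3/4$. It is \emph{non-adaptive} if its list of queries is chosen, possibly at random, before any response is seen.
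\end{definition}

A non-adaptive list need not be drawn from $\mu$, and the responses may be processed in any way. EVL is non-adaptive, since the states for all its iterations can be drawn in advance.

The notation $\tilde\Omega$ hides an absolute constant and a fixed power of $\log(H/\eps)$. The notation $\tilde O$ hides a polynomial in $A$, $R$, $p$ and $\log(H/(\eps\delta))$, where $p<\infty$ is the exponent of the norm and $\delta$ is the failure probability.

\section{The Algorithm and Main Results}\label{sec:main}

\subsection{Lower Bounds}

Both lower bounds hold for one kernel and one sampling distribution, which do not depend on $\eps$ or $\gamma$. They therefore cannot be absorbed into a kernel-dependent constant.

\begin{theorem}\label{thm:lower}
There exist a compact set $\bS\subset\mathbb R$, a probability measure $\mu$ of full support, a universal kernel $K$ and a constant $\eps_0>0$ with the following property. Let $H\geq4$ and $0<\eps\leq\eps_0$, and consider the single-action MDPs on $\bS$ that satisfy Assumption \ref{as:source} with $R=8$.

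(i) Every algorithm that is $\eps$-accurate in $\|\cdot\|_\infty$ on this class makes $\tilde\Omega(\eps^{-6})$ queries. This remains true on the subclass where $Q(\cdot\,|\,s,a)\leq4\mu$ for all $(s,a)$.

(ii) Every non-adaptive algorithm that is $\eps$-accurate in $\|\cdot\|_{1,\mu}$ on this class makes $\tilde\Omega(H^4/\eps^4)$ queries, and queries $\tilde\Omega(H^2/\eps^2)$ distinct states.
\end{theorem}

\textit{Remarks.} 1. Part (ii) applies also to $\|\cdot\|_{p,\mu}$ and $\|\cdot\|_\infty$, since these norms dominate $\|\cdot\|_{1,\mu}$. 2. For costs in $[0,1]$ and absolute accuracy $\epsilon=H\eps$, the two query bounds read $H^6/\epsilon^6$ and $H^8/\epsilon^4$.

\subsection{EVL with a Reused Sample}

A \emph{sample of size $(N,M)$} consists of independent states $s_1,\ldots,s_N\sim\mu$ and conditionally independent next states $X_m^{n,a}\sim Q(\cdot\,|\,s_n,a)$, for $m\leq M$ and $a\in\bA$. Define
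\[
\widehat Q_{n,a}v=\frac1M\sum_{m=1}^Mv(X_m^{n,a}),\qquad
(\widehat Tv)_n=\min_{a\in\bA}\{c(s_n,a)+\gamma\,\widehat Q_{n,a}v\}.
\]
For $y\in\mathbb R^N$ and a penalty $\lambda>0$, let
\[
Wy=\arg\min_{f\in\cH}\Big\{\frac1N\sum_{n=1}^N(f(s_n)-y_n)^2+\lambda\|f\|_\cH^2\Big\}.
\]
Write $[f]=\min\{1,\max\{0,f\}\}$. One step of EVL is the random operator $\widehat Gv=[W\widehat Tv]$.

\begin{algorithm}[H]
\caption{EVL+RKHS with a reused sample}\label{alg}
Input: accuracy $\eps$; parameters $(N,M,\lambda)$ and $(N',M',\lambda')$.
\begin{enumerate}
\item Draw one sample of size $(N,M)$ and form $\widehat G$ with penalty $\lambda$.
\item Set $v_0=0$ and $k^*=\lceil H\log(4/\eps)\rceil$. Compute $v_{k+1}=\widehat Gv_k$ for $0\leq k<k^*$.
\item For an $\cL_p$ guarantee, output $v_{k^*}$. For a sup-norm guarantee, draw a second sample of size $(N',M')$, form $\widehat G'$ with penalty $\lambda'$, and output $\hat v=\widehat G'v_{k^*}$.
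\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} differs from \cite[Algorithm 2]{hjsy} in three ways. It clips the iterates, it keeps its sample, and its last step has separate parameters.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:source} holds. Let $\eps,\delta\in(0,1/2)$ and $p\in[1,\infty)$, and let $\rho$ be any probability measure on $\bS$.

(i) There are parameters depending only on $A,R,H,\eps,\delta,p$, with
\[
N,\,M=\tilde O(H^2/\eps^2),\qquad N'=\tilde O(\eps^{-2}),\qquad M'=\tilde O(\eps^{-4}),
\]
such that $\|v_{k^*}-v^*\|_{p,\rho}\leq\eps$ and $\|\hat v-v^*\|_\infty\leq\eps$ with probability at least $1-\delta$.

(ii) Suppose also that $Q(\cdot\,|\,s,a)\leq C_\mu\,\mu$ for all $(s,a)$, with $C_\mu$ known. Then the guarantee for $\hat v$ holds with the same $N',M'$ and with $NM=\tilde O\big((H\sqrt{C_\mu}/\eps)^3\big)$.
\end{theorem}

The algorithm is non-adaptive. It makes $ANM$ queries, and $AN'M'$ more for the sup-norm. Combining the two theorems gives the following.

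\begin{corollary}\label{cor}
Fix $A\geq1$, $R\geq8$ and $p\in[1,\infty)$, and let $H\geq4$ and $\eps\leq\eps_0$. Consider MDPs with at most $A$ actions that satisfy Assumption \ref{as:source}, and take the worst case over $(\bS,K,\mu)$.

(i) The least number of queries of an $\eps$-accurate non-adaptive algorithm is $\tilde\Theta(H^4/\eps^4)$ in $\|\cdot\|_{p,\mu}$ and $\tilde\Theta(H^4/\eps^4+\eps^{-6})$ in $\|\cdot\|_\infty$. In both norms, the least number of distinct states is $\tilde\Theta(H^2/\eps^2)$.

(ii) Among all algorithms, the least number of queries in $\|\cdot\|_\infty$ is $\tilde\Theta(\eps^{-6})$ when $\eps\leq H^{-2}$. On the subclass with a fixed bound $C_\mu\geq4$, this holds for all $\eps\leq1/H$.
\end{corollary}

\textit{Remarks.} 1. The number of states in \cite[Theorem 3]{hjsy} can thus be lowered from the sixth power of $H/\eps$ to the second, and no further by non-adaptive sampling. 2. Drawing a fresh sample of size $(N,M)$ in each iteration would exceed the lower bound of Theorem \ref{thm:lower}(ii) by a factor of $H$. 3. A particular smooth kernel may admit better rates than the worst case.

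\section{Analysis of the Lower and Upper Bounds}\label{sec:analysis}

\subsection{The hard kernel}\label{sec:kernel}

For $J=2^i$ and $D=2^l$ with integers $i,l\geq1$, define a block and two weights by
\[
\bS_{J,D}=\{\pm1,\ldots,\pm J\}\times\{-1,1\}^D,\qquad
\eta_{J,D}=\frac{1}{i(i+1)\,l(l+1)},\qquad
\omega_{J,D}=\frac{\eta_{J,D}^{3/2}}{44}.
\]
The $\eta_{J,D}$ sum to one. Let $\bS_0$ be the disjoint union of all the blocks and one more point $o$, and let $\bS=\bS_0\cup\{s_-,s_+\}$. We identify the points of the blocks with $1,1/2,1/3,\ldots$ and set $(o,s_-,s_+)=(0,2,3)$. Then $\bS$ is a compact subset of $\mathbb R$. The measure $\mu$ gives mass $1/4$ to each of $o,s_-,s_+$, and spreads mass $\eta_{J,D}/4$ uniformly over $\bS_{J,D}$.

Let $K_0(s,s')$ be the indicator that $s$ and $s'$ lie in the same one of the three sets $\bS_0,\{s_-\},\{s_+\}$. Let $K_{J,D}$ vanish outside $\bS_{J,D}\times\bS_{J,D}$, and on that set let
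\[
K_{J,D}\big((j,u),(j',u')\big)=\frac{1+\one\{j=j'\}}{2}\prod_{b=1}^D\frac{D+u_bu_b'}{D+1}.
\]
Our kernel is $K=\frac12K_0+\frac12\sum_{J,D}\eta_{J,D}K_{J,D}$.

On a given block, we use the functions
\[
\psi_{j^*}(j,u)=\one\{j=j^*\}-\one\{j=-j^*\},\qquad
\phi_\theta(j,u)=\langle\theta,u\rangle/D,
\]
for $j^*\in\{\pm1,\ldots,\pm J\}$ and $\theta\in\mathbb R^D$. Both are extended by zero outside the block.

\begin{lemma}\label{lem:kernel}
The kernel $K$ is continuous, positive semidefinite and universal, with $K(s,s)\leq1$. Let $f_0$ be constant on each of $\bS_0,\{s_-\},\{s_+\}$, with $\|f_0\|_\infty\leq1$. If $|\beta|\sqrt J+\|\theta\|_2\leq\omega_{J,D}$, then $f_0+\beta\psi_{j^*}+\phi_\theta\in\cB_8$.
\end{lemma}

The proof is in Appendix \ref{app:kernel}.

\subsection{Concentrability from the source condition}

We return to a general MDP, kernel and sampling distribution.

\begin{theorem}\label{thm:dom}
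Under Assumption \ref{as:source}, there is a probability measure $\nu$ on $\bS$ such that
\[
Q(\cdot\,|\,s,a)\leq C\,\nu\quad\text{for all }(s,a),\qquad C=11A^2R.
\]
Only the case $M=1$ of the assumption is needed.
\end{theorem}

The proof is in Appendix \ref{app:dom}. The density $q_{s,a}$ of $Q(\cdot\,|\,s,a)$ with respect to $\nu$ satisfies $\|q_{s,a}\|_{2,\nu}^2\leq C$. Hence, for bounded measurable $v$ and $v'$,
\begin{equation}\label{eq:smooth}
\|Tv-Tv'\|_\infty\leq\sqrt C\,\|v-v'\|_{2,\nu}.
\end{equation}

\textit{Remarks.} 1. The measure $\nu$ depends on $Q$. It is used only in the analysis. 2. Long, Han and E \cite{lhe} observe domination when transition densities of bounded RKHS norm are assumed for each action. Here neither densities nor regularity of individual actions is assumed. 3. Suppose $\bS=[0,1]^d$ and one transition moves each coordinate by less than $1/2$. The laws started from the $2^d$ corners are then mutually singular, so $R\geq2^d/(11A^2)$ for \emph{every} $K$ and $\mu$. For such dynamics, no choice of universal kernel gives a dimension-free constant in the source condition.

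\subsection{Reusing the sample}

The iterates will stay in the class
\[
\cG=\{[f]:f\in\cH,\ \|f\|_\cH\leq2R\}.
\]
Its members are continuous, so every subset of $\cG$ is separable in $\|\cdot\|_\infty$ and the suprema below are measurable. Let $Sf=(f(s_n))_{n\leq N}$, and define the label noise by $\xi(v)=\widehat Tv-ST_Mv$. Then
\begin{equation}\label{eq:split}
W\widehat Tv-Tv=(WST_Mv-T_Mv)+(T_Mv-Tv)+W\xi(v).
\end{equation}
The first lemma collects standard estimates. Assumption \ref{as:source} is in force in this subsection, and all three lemmas are proved in Appendix \ref{app:reuse}.

\begin{lemma}\label{lem:ridge}
(i) For all $y\in\mathbb R^N$, $\|Wy\|_\cH\leq\|y\|_2/(2\sqrt{N\lambda})$. In particular, $[Wy](x)=\langle w(x),y\rangle$, where $[Wy](x)$ here denotes the unclipped value of $Wy$ at $x$, and $\|w(x)\|_2\leq1/(2\sqrt{N\lambda})$.

(ii) If $N\lambda\geq9\log(8N/\delta)$, then with probability at least $1-\delta/8$, for all $f\in\cB_R$ and $y\in\mathbb R^N$,
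\[
\|WSf-f\|_\infty\leq R\sqrt{2\lambda},\qquad
\|WSf-f\|_{2,\mu}\leq2R\lambda,\qquad
\|Wy\|_{2,\mu}\leq\sqrt2\,\|y\|_\infty.
\]

(iii) With probability at least $1-\delta/8$,
\[
\sup_{v\in\cG}\|\xi(v)\|_\infty\leq\zeta:=\frac{4R+\sqrt A+\sqrt{\log(16NA/\delta)}}{\sqrt M}.
\]
On this event, $\widehat G$ maps $\cG$ into itself provided that $\zeta\leq2R\sqrt\lambda$.
\end{lemma}

Parts (i) and (iii) give $\|W\xi(v)\|_\infty\leq\zeta/(2\sqrt\lambda)$. This suffices for the last step of the algorithm. In the main loop, $\zeta$ and $\sqrt\lambda$ are of the same order, so we need cancellation among the $N$ noise terms. We need it for iterates that themselves depend on the noise. The next lemma confines the possible iterates to a small deterministic set.

For $r\in(0,1/2)$, let $\cV_r$ be the set of endpoints $u_k$ of finite sequences $u_0,\ldots,u_k$ in $\cG$, of any length $k\geq0$, such that
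\[
u_0=0,\qquad\|u_{i+1}-Tu_i\|_{2,\nu}\leq r\quad(0\leq i<k).
\]

\begin{lemma}\label{lem:entropy}
Let $\ell=\lceil\log_2(1/r)\rceil$ and $\Lambda=\log(\ell+1)+4AC\ell\log(1+4\sqrt{AC}/r)$. Then $\cV_r$ can be partitioned into at most $e^\Lambda$ sets of diameter at most $7r$ in $\|\cdot\|_{2,\nu}$.
\end{lemma}

On each of these sets, the cancellation is uniform.

\begin{lemma}\label{lem:noise}
Condition on $s_1,\ldots,s_N$. Fix $w\in\mathbb R^N$, $\tau>0$ and a set $\mathcal U\subset\cG$ of diameter at most $\varrho$ in $\|\cdot\|_{2,\nu}$. With probability at least $1-2e^{-\tau}$,
\[
\sup_{v\in\mathcal U}|\langle w,\xi(v)\rangle|\leq\|w\|_2\Big(2A\sqrt C\,\varrho+\frac{8AR+\sqrt\tau}{\sqrt M}\Big).
\]
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper}}

For Theorem \ref{thm:lower} we use the space of Section \ref{sec:kernel} and drop the action from the notation. In all the instances, $s_-$ and $s_+$ are absorbing, and the cost is $1/H$ at $s_+$ and zero elsewhere. Hence $v^*(s_+)=1$ and $v^*(s_-)=0$. We take $\eps_0\leq1/80$ sufficiently small. We write $\operatorname{dist}$ for Hamming distance, and use Assouad's lemma, Pinsker's inequality and the bound $\mathrm{KL}\leq\chi^2$ from \cite[Chapter 2]{tsybakov}.

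\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\Delta=16\eps\leq1/4$ and $J=2$. Let $D\geq2$ be the largest power of two with $2\Delta\sqrt D\leq\omega_{2,D}$, which exists for small $\eps_0$. Then $D\leq\eps^{-2}$, and maximality gives
\[
D\geq\omega_{2,2D}^2/(8\Delta^2)=\tilde\Omega(\eps^{-2}).
\]
We work with the block $\bS_{2,D}$. For $\sigma\in\{-1,1\}^D$, define an MDP by
\[
Q_\sigma(s_\pm\,|\,s)=\tfrac12\pm\Delta\,\phi_\sigma(s),\qquad s\in\bS_0.
\]
All next states lie in $\{s_-,s_+\}$, so $Q_\sigma(\cdot\,|\,s)\leq4\mu$. If $\|v\|_\infty\leq1$, then $Tv=f_0+\phi_\theta$, with $f_0$ as in Lemma \ref{lem:kernel} and $\theta=\gamma\Delta(v(s_+)-v(s_-))\sigma$. Since $\|\theta\|_2\leq2\Delta\sqrt D$, Assumption \ref{as:source} holds with $R=8$.

On $\bS_0$ the value function is $v_\sigma^*=\gamma(\frac12+\Delta\phi_\sigma)$. Therefore
\[
\|v_\sigma^*-v_{\sigma'}^*\|_\infty=2\gamma\Delta\operatorname{dist}(\sigma,\sigma')/D.
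\]
Given the output $\hat v$ of an $\eps$-accurate algorithm, let $\hat\sigma$ minimize $\|\hat v-v_{\hat\sigma}^*\|_\infty$. When the algorithm succeeds, $\|v_{\hat\sigma}^*-v_\sigma^*\|_\infty\leq2\eps$, and so $\operatorname{dist}(\hat\sigma,\sigma)\leq D/12$. Thus $\E_\sigma\operatorname{dist}(\hat\sigma,\sigma)\leq D/12+D/4=D/3$ for every $\sigma$.

By Assouad's lemma, the largest of these expectations is at least $\frac D2(1-\mathrm{TV}_{\max})$. Here $\mathrm{TV}_{\max}$ is the largest total variation distance between the laws of the transcript under two neighboring sign vectors. Some neighboring pair therefore has total variation distance at least $1/3$, and Kullback--Leibler divergence at least $2/9$.

For this pair, the two response laws at any state are either identical or Bernoulli with parameters in $[1/4,3/4]$ that differ by $2\Delta/D$. Their divergence is at most $64\Delta^2/(3D^2)$. By the chain rule, which allows adaptive queries, the number of queries is at least $D^2/(96\Delta^2)=\tilde\Omega(\eps^{-6})$.
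\end{proof}

In the next construction, the coordinate $j$ hides the location of the signal. The coordinate $u$ hides the one state at which the signal can be measured with small variance.

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $\Delta=20\eps/H\leq1/(4H)$. Let $D$ be the least power of two with $D\geq\log_2H$, so that $2\leq D\leq2\log_2H$. Let $J\geq2$ be the largest power of two with $4\Delta\sqrt J\leq\omega_{J,D}$. It exists for small $\eps_0$, because $H\omega_{2,D}$ is bounded below by an absolute constant. Put $t=\omega_{J,D}/(2\sqrt D)\leq1/88$. As before, maximality gives
\[
J=\tilde\Omega(H^2/\eps^2),\qquad t=\tilde\Omega(1).
\]

The instances are indexed by a state $z=(j^*,u^*)\in\bS_{J,D}$ and a sign $\sigma\in\{-1,1\}$. Define an exit probability on $\bS_0$ by
\[
g(s)=\frac1H+\frac t2\big(1-\phi_{u^*}(s)\big).
\]
On the block, $g(j,u)=1/H+t\operatorname{dist}(u,u^*)/D$. Everywhere on $\bS_0$ we have $1/H\leq g\leq1/3$. For $s\in\bS_0$, let
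\[
Q(z\,|\,s)=1-g(s),\qquad Q(s_\pm\,|\,s)=\tfrac12g(s)\pm\sigma\Delta\,\psi_{j^*}(s).
\]
The last two probabilities are at least $g(s)/4$.

Let $\|v\|_\infty\leq1$ and $\bar v=(v(s_+)+v(s_-))/2$. On $\bS_0$,
\[
Tv=\gamma\big\{(1-g)\,v(z)+g\,\bar v+\sigma\Delta(v(s_+)-v(s_-))\psi_{j^*}\big\}.
\]
So $Tv=f_0+\beta\psi_{j^*}+\phi_\theta$, where $\|f_0\|_\infty\leq1$, $|\beta|\leq2\Delta$ and $\theta=\frac{\gamma t}{2}(v(z)-\bar v)u^*$. Both $|\beta|\sqrt J$ and $\|\theta\|_2$ are at most $\omega_{J,D}/2$. By Lemma \ref{lem:kernel}, Assumption \ref{as:source} holds with $R=8$.

Since $g(z)=1-\gamma$ and $\psi_{j^*}(z)=1$, the Bellman equation gives
\[
v^*(z)=\frac{\gamma}{1-\gamma^2}\Big(\frac1{2H}+\sigma\Delta\Big),\qquad
v^*(o)=\gamma(1-g(o))\,v^*(z)+\frac{\gamma\,g(o)}2.
\]
Changing $\sigma$ changes $v^*(z)$ by at least $\frac67\Delta H$. Because $\gamma(1-g(o))\geq1/2$, it changes $v^*(o)$ by at least $\frac37\Delta H$. As $\mu(\{o\})=1/4$, the two value functions are at least $\frac{15}{7}\eps>2\eps$ apart in $\|\cdot\|_{1,\mu}$. An $\eps$-accurate algorithm thus yields, for each $z$, a test of $\sigma$ with both error probabilities at most $1/4$. The two laws of the transcript must then satisfy
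\begin{equation}\label{eq:test}
\mathrm{TV}_z\geq\tfrac12,\qquad\mathrm{KL}_z\geq\tfrac12\qquad\text{for every }z.
\end{equation}

Only queries in the block carry information about $\sigma$. For a query at $s=(j,u)$, the $\chi^2$ divergence between the two response laws is at most $32\Delta^2\psi_{j^*}(s)^2/g(s)$. Now draw $z$ uniformly from the block. Then $j^*$ and $u^*$ are independent, and $\E\,\psi_{j^*}(s)^2=1/J$. The variable $Y=\operatorname{dist}(u,u^*)$ is binomial, with $\E(Y+1)^{-1}\leq2/(D+1)$. Hence
\[
\E\frac1{g(s)}\leq H2^{-D}+\frac Dt\,\E\frac{2}{Y+1}\leq1+\frac4t\leq\frac5t.
\]
The law of a non-adaptive list does not depend on $(z,\sigma)$. If the list has at most $B$ queries, averaging (\ref{eq:test}) over $z$ gives $\frac12\leq160B\Delta^2/(Jt)$. Thus
\[
B\geq\frac{Jt}{320\Delta^2}=\tilde\Omega(H^4/\eps^4).
\]

Finally, $\mathrm{TV}_z$ is at most the probability that the list meets the support of $\psi_{j^*}$. If the list has at most $N_0$ distinct states, the average of this probability over $z$ is at most $N_0/J$. By (\ref{eq:test}), $N_0\geq J/2$.
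\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) We may assume $p\geq2$. With $C$ from Theorem \ref{thm:dom} and $\Lambda$ from Lemma \ref{lem:entropy}, set
\[
r=\frac{\eps}{4H\sqrt C},\qquad
\lambda=\Big(\frac r{8R}\Big)^2,\qquad
\delta'=\frac\delta4\Big(\frac r2\Big)^p,\qquad
\tau=\Lambda+\log\frac2{\delta'}.
\]
Choose $N$, and then $M$, so that
\[
N\lambda\geq\max\{4900A^2C,\ 9\log(8N/\delta)\},\qquad
\zeta\leq\frac r{10},\qquad
\frac{8AR+\sqrt\tau}{\sqrt M}\leq\frac r{10}.
\]
Since $\tau=\tilde O(1)$, both can be taken to be $\tilde O(H^2/\eps^2)$.

We first bound the error of one step. Condition on $s_1,\ldots,s_N$ and define the random set
\[
E=\Big\{x\in\bS:\ \sup_{v\in\cV_r}|\langle w(x),\xi(v)\rangle|>r/5\Big\}.
\]
By Lemma \ref{lem:ridge}(i), $\|w(x)\|_2\leq1/(140A\sqrt C)$. Apply Lemma \ref{lem:noise} with $\varrho=7r$ to each set in the partition of Lemma \ref{lem:entropy}. A union bound gives $\Pr\{x\in E\}\leq2e^{\Lambda-\tau}=\delta'$ for every $x$. By Fubini's theorem and Markov's inequality,
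\[
\nu(E)+\rho(E)\leq4\delta'/\delta=(r/2)^p
\]
with probability at least $1-\delta/2$. We work on this event and on the events of Lemma \ref{lem:ridge}(ii) and (iii).

Clipping does not increase the distance to $Tv$, whose values lie in $[0,1]$. For $v\in\cV_r$ and $x\notin E$, (\ref{eq:jensen}) and (\ref{eq:split}) therefore give
\[
|(\widehat Gv)(x)-(Tv)(x)|\leq R\sqrt{2\lambda}+\sqrt{A/M}+\frac r5\leq\frac r5+\frac r{10}+\frac r5=\frac r2.
\]
On $E$ the difference is at most one. Consequently,
\begin{equation}\label{eq:onestep}
\|\widehat Gv-Tv\|_{2,\nu}\leq r,\qquad\|\widehat Gv-Tv\|_{p,\rho}\leq r\qquad\text{for all }v\in\cV_r.
\end{equation}

Next we iterate. Since $\zeta\leq r/4=2R\sqrt\lambda$, the operator $\widehat G$ preserves $\cG$. By (\ref{eq:onestep}) and the definition of $\cV_r$, it also preserves $\cV_r$. As $v_0=0\in\cV_r$, (\ref{eq:onestep}) applies to every iterate. Using (\ref{eq:smooth}),
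\[
\|Tv_{k+1}-v^*\|_\infty
\leq\|Tv_{k+1}-T(Tv_k)\|_\infty+\gamma\|Tv_k-v^*\|_\infty
\leq\sqrt C\,r+\gamma\|Tv_k-v^*\|_\infty.
\]
It follows that
\begin{equation}\label{eq:prop}
\|Tv_k-v^*\|_\infty\leq H\sqrt C\,r+\gamma^{k+1}\leq\eps/2\qquad\text{for }k\geq k^*-1.
\end{equation}
Together with (\ref{eq:onestep}), this gives $\|v_{k^*}-v^*\|_{p,\rho}\leq r+\eps/2\leq\eps$.

For the last step, take $\lambda'=(\eps/(8R))^2$ and $N'\lambda'\geq9\log(8N'/\delta)$. Choose $M'$ so that the quantity $\zeta'$ of Lemma \ref{lem:ridge}(iii) for the second sample is at most $\eps^2/(20R)$. This requires only $N'=\tilde O(\eps^{-2})$ and $M'=\tilde O(\eps^{-4})$. On the two events of Lemma \ref{lem:ridge} for that sample, (\ref{eq:split}) gives, for all $v\in\cG$,
\[
\|\widehat G'v-Tv\|_\infty\leq R\sqrt{2\lambda'}+\zeta'+\frac{\zeta'}{2\sqrt{\lambda'}}\leq\frac\eps5+\frac\eps{20}+\frac\eps5\leq\frac\eps2.
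\]
With (\ref{eq:prop}) for $k=k^*$, we obtain $\|\hat v-v^*\|_\infty\leq\eps$. The total failure probability is at most $\delta/2+4(\delta/8)=\delta$.

(ii) Now (\ref{eq:smooth}) holds with $(C_\mu,\mu)$ in place of $(C,\nu)$. Take $r=\eps/(4H\sqrt{C_\mu})$ and $\lambda=r/(4R)$. Choose $N=\tilde O(1/r)$ as in Lemma \ref{lem:ridge}(ii), and $M=\tilde O(1/r^2)$ so that $\zeta\leq r/5$. Then $\zeta\leq2R\sqrt\lambda$. On the events of Lemma \ref{lem:ridge}, $\widehat G$ preserves $\cG$ and
\[
\|\widehat Gv-Tv\|_{2,\mu}\leq2R\lambda+\zeta+\sqrt2\,\zeta\leq r\qquad\text{for all }v\in\cG.
\]
The derivation of (\ref{eq:prop}) and the last step are unchanged.
\end{proof}

\section{Conclusion}

Under a uniform source condition, and for a fixed number of actions, we have found the worst-case non-adaptive sample complexity of value learning in an RKHS, up to logarithms. It has two parts. Controlling the error that accumulates over the horizon costs $H^4/\eps^4$ queries. Making the final estimate accurate at every state costs $\eps^{-6}$ queries, and this is paid only once. Our bounds do not settle the adaptive complexity in $\cL_p$, or in the sup-norm outside the ranges of Corollary \ref{cor}(ii). We have also not optimized the polynomial dependence on $A$ and $R$.

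\appendix

\subsection{Supplement for Section \ref{sec:analysis}: The hard kernel}\label{app:kernel}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Under the uniform distribution on a block, $K_{J,D}$ is a tensor product of two kernels. The factor in $j$ has eigenvalue at least $1/2$ on constants, and eigenvalue $1/(4J)$ on functions of mean zero. The factor in $u$ has the eigenfunctions $\prod_{b\in I}u_b$, with eigenvalues
\[
\Big(\frac D{D+1}\Big)^DD^{-|I|}\geq e^{-1}D^{-|I|}.
\]
So $K_{J,D}$ is strictly positive definite on its block.

Each block is a finite set of isolated points. Hence each summand of $K$ is continuous, and the series converges uniformly. The bound $K(s,s)\leq1$ follows from $\sum\eta_{J,D}=1$. The RKHS of a sum of kernels contains the RKHS of each summand. Thus $\cH$ contains the indicators of $\bS_0$, of $s_-$, of $s_+$ and of every point of every block. These span a dense subspace of the continuous functions on $\bS$.

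The functions $\psi_{j^*}$ and $\phi_\theta$ are supported on one block and have mean zero, so $K_0$ annihilates them. They are therefore eigenfunctions of $L_K$. With $\eta=\eta_{J,D}$, their eigenvalues are at least $\eta^2/(32eJ)$ and $\eta^2/(16eD)$, respectively. Their norms are
\[
\|\psi_{j^*}\|_{2,\mu}=\frac{\sqrt\eta}{2\sqrt J},\qquad
\|\phi_\theta\|_{2,\mu}=\frac{\sqrt\eta\,\|\theta\|_2}{2D}.
\]
Hence $\beta\psi_{j^*}+\phi_\theta=L_K\alpha_1$ with
\[
\|\alpha_1\|_{2,\mu}\leq16e\,\eta^{-3/2}\big(|\beta|\sqrt J+\|\theta\|_2\big)\leq1.
\]
Finally, $f_0=L_K\alpha_0$ for $\alpha_0=8f_0\one_{\{o,s_-,s_+\}}$, and $\|\alpha_0\|_{2,\mu}\leq8\sqrt{3/4}<7$.
\end{proof}

\subsection{Supplement for Section \ref{sec:analysis}: Concentrability}\label{app:dom}

The proof first removes the minimum over actions by testing $T_1$ on random sets. It then uses the classical Gaussian argument showing that Hilbert--Schmidt operators are absolutely summing (see \cite{djt}).

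\begin{proof}[Proof of Theorem \ref{thm:dom}]
Each $f$ in the range of $L_K$ has a unique preimage orthogonal to the null space of $L_K$. This preimage depends linearly on $f$. Let $\|f\|_*$ be its $\cL_2(\mu)$ norm, so that $\cB_R$ is the ball of radius $R$ for $\|\cdot\|_*$.

Fix a measurable partition $E_1,\ldots,E_n$ of $\bS$. For $I\subset\{1,\ldots,n\}$, let $F_I=T_1(-\sum_{i\in I}\one_{E_i})\in\cB_R$. If $i_a$ is the index of the cell containing $X_1^{s,a}$, then
\begin{equation}\label{eq:FI}
F_I(s)=\E\min_{a\in\bA}\{c(s,a)-\gamma\,\one\{i_a\in I\}\}.
\end{equation}
For $x\in[0,1]^n$, let $\Phi(x)=\E F_I$, where $I$ contains each $i$ independently with probability $x_i$. By convexity, $\Phi(x)\in\cB_R$. Given the next states, the minimum in (\ref{eq:FI}) depends on at most $A$ of the events $\{i\in I\}$. So $\Phi$ is a polynomial in $x$ of total degree at most $A$, with coefficients in the span of the $F_I$.

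Let $x^0$ have all coordinates equal to $1/(2A)$, and put
\[
h_i=-\partial_i\Phi(x^0)=\E\big(F_{I\setminus\{i\}}-F_{I\cup\{i\}}\big),
\]
where $I$ is drawn with probabilities $x^0$. The difference of the two minima in this expectation is always nonnegative. Fix $(s,a)$. Suppose that $i_a=i$, and that $I\setminus\{i\}$ contains none of the indices $i_{a'}$. Then the first minimum is at least $0$ and the second is at most $1/H-\gamma\leq-1/2$. Given next states with $i_a=i$, the condition on $I$ has probability at least $1-(A-1)/(2A)\geq1/2$. Therefore
\begin{equation}\label{eq:hlower}
h_i(s)\geq\tfrac14\,Q(E_i\,|\,s,a)\qquad\text{for all }(s,a).
\end{equation}

Now let $\sigma\in\{-1,1\}^n$. The polynomial $t\mapsto\Phi(x^0+t\sigma/(2A))$ has degree at most $A$ and takes values in $\cB_R$ for $|t|\leq1$. Bernstein's inequality states that $|P'(0)|\leq A\max_{|t|\leq1}|P(t)|$ for every real polynomial $P$ of degree at most $A$. Applying it after composition with each linear functional of norm one gives
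\[
\Big\|\sum_{i=1}^n\sigma_ih_i\Big\|_*\leq2A^2R.
\]

Let $\alpha_i$ be the preimage of $h_i$. Let $Z$ be a centered Gaussian element of $\cL_2(\mu)$ with covariance $L_K$, so that $\E\|Z\|_{2,\mu}^2\leq1$. The variance of $\langle Z,\alpha_i\rangle_\mu$ is $\|h_i\|_\cH^2$. Hence
\[
\sum_{i=1}^n\|h_i\|_\infty\leq\sum_{i=1}^n\|h_i\|_\cH
=\sqrt{\frac\pi2}\;\E\max_\sigma\Big\langle Z,\sum_{i=1}^n\sigma_i\alpha_i\Big\rangle_\mu
\leq\sqrt{2\pi}\,A^2R.
\]
With (\ref{eq:hlower}), this shows that $\sum_i\sup_{s,a}Q(E_i\,|\,s,a)\leq4\sqrt{2\pi}A^2R\leq C$ for every finite partition.

The maximum of finitely many of the measures $Q(\cdot\,|\,s,a)$ agrees with one of them on each cell of some finite partition. Its mass is therefore at most $C$. These maxima form an upward directed family, so their setwise supremum is a measure $\bar\nu$. It has mass in $[1,C]$ and dominates every $Q(\cdot\,|\,s,a)$. Take $\nu=\bar\nu/\bar\nu(\bS)$.
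\end{proof}

\subsection{Supplement for Section \ref{sec:analysis}: Reusing the sample}\label{app:reuse}

We use three standard tools from \cite[Chapters 6 and 11]{blm}. Below, the $\sigma_j$ are independent uniform signs.
\begin{itemize}
\item Symmetrization: for independent bounded processes $Y_j(v)$, we have $\E\sup_v\sum_j(Y_j(v)-\E Y_j(v))\leq2\,\E\sup_v\sum_j\sigma_jY_j(v)$.
\item Contraction: the last expectation does not increase when each $Y_j$ is composed with a $1$-Lipschitz function that fixes zero.
\item Bounded differences: suppose a function of independent variables changes by at most $c_j$ when the $j$th variable changes. Then it exceeds its mean by more than $(\tau\sum_jc_j^2/2)^{1/2}$ with probability at most $e^{-\tau}$.
\end{itemize}
The first two give, for independent states $X_j$ and real weights $b_j$,
\begin{equation}\label{eq:rad}
\E\sup_{v\in\cG}\sum_jb_j\big(v(X_j)-\E v(X_j)\big)
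\leq4R\,\E\Big\|\sum_j\sigma_jb_jK(X_j,\cdot)\Big\|_\cH\leq4R\|b\|_2.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
(i) Regard $S$ as an operator from $\cH$ to $\mathbb R^N$, and let $\widehat\Sigma=S^*S/N$. Then $W=(\widehat\Sigma+\lambda)^{-1}S^*/N$, and
\[
WW^*=\frac1N\,\widehat\Sigma(\widehat\Sigma+\lambda)^{-2}\preceq\frac1{4N\lambda}.
\]
Both claims follow, with $w(x)=W^*K(x,\cdot)$.

(ii) Let $\Sigma=\E\widehat\Sigma$, so that $\|f\|_{2,\mu}=\|\Sigma^{1/2}f\|_\cH$. By \cite[Lemma 3.6]{rudi}, if $9N^{-1}\log(8N/\delta)\leq\lambda\leq\|\Sigma\|$, then $\|(\Sigma+\lambda)^{1/2}(\widehat\Sigma+\lambda)^{-1/2}\|\leq\sqrt2$ with probability at least $1-\delta/8$. In particular,
\[
\|\Sigma^{1/2}(\widehat\Sigma+\lambda)^{-1/2}\|\leq\sqrt2.
\]
This last bound holds always if $\lambda>\|\Sigma\|$.

The map $L_K:\cL_2(\mu)\to\cH$ is the adjoint of the inclusion of $\cH$ in $\cL_2(\mu)$. By polar decomposition, each $f\in\cB_R$ equals $\Sigma^{1/2}h$ for some $h$ with $\|h\|_\cH\leq R$. The first two bounds now follow from
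\[
f-WSf=\lambda(\widehat\Sigma+\lambda)^{-1}\Sigma^{1/2}h.
\]
The third follows from $\|(\widehat\Sigma+\lambda)^{-1/2}S^*\|\leq\sqrt N$ and $\|y\|_2\leq\sqrt N\|y\|_\infty$.

(iii) By (\ref{eq:jensen}), $|\xi_n(v)|\leq\max_a|\widehat Q_{n,a}v-Q_{s_n,a}v|+\sqrt{A/M}$. For each $(n,a)$, apply (\ref{eq:rad}) with all weights equal to $1/M$, and again with all weights equal to $-1/M$. Bounded differences with $c_j=1/M$, and a union bound over these $2NA$ suprema, give the bound $\zeta$.

Since $WS=(\widehat\Sigma+\lambda)^{-1}\widehat\Sigma$ has norm at most one, part (i) gives
\[
\|W\widehat Tv\|_\cH\leq\|T_Mv\|_\cH+\|W\xi(v)\|_\cH\leq R+\frac{\zeta}{2\sqrt\lambda}.
\]
The right side is at most $2R$ when $\zeta\leq2R\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Define $\mathbf Q:\cL_2(\nu)\to\cL_2(\nu)^A$ by $(\mathbf Qh)(s,a)=\langle q_{s,a},h\rangle_\nu$. By Parseval's identity and $\|q_{s,a}\|_{2,\nu}^2\leq C$, its squared Hilbert--Schmidt norm is at most $AC$. So at most $4AC$ of its singular values exceed $1/2$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding right singular vectors. Since $|(Tv-Tv')(s)|\leq\max_a|Q_{s,a}(v-v')|$, we obtain
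\begin{equation}\label{eq:squeeze}
\|Tv-Tv'\|_{2,\nu}\leq\tfrac12\|v-v'\|_{2,\nu}+\sqrt{AC}\,\|\Pi(v-v')\|_{2,\nu}.
\end{equation}

By a volume argument, the unit ball of the range of $\Pi$ can be split into at most $(1+4\sqrt{AC}/r)^{4AC}$ cells of diameter at most $r/\sqrt{AC}$. For each $v\in\cV_r$, fix a sequence $u_0,\ldots,u_k=v$ as in the definition of $\cV_r$. Label $v$ by the number $j=\min\{k,\ell\}$ and by the cells that contain $\Pi u_{k-j},\ldots,\Pi u_{k-1}$. There are at most $e^\Lambda$ labels.

Let $u_k$ and $u'_{k'}$ have the same label, and put $d_i=\|u_{k-j+i}-u'_{k'-j+i}\|_{2,\nu}$ for $0\leq i\leq j$. By (\ref{eq:squeeze}), $d_{i+1}\leq d_i/2+3r$, so $d_j\leq2^{-j}d_0+6r$. If $j<\ell$, then $k=k'=j$ and $d_0=0$. If $j=\ell$, then $d_0\leq1$ and $2^{-j}\leq r$. In both cases $d_j\leq7r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $\Xi=\sup_{v\in\mathcal U}\langle w,\xi(v)\rangle$. For a family $F=(F_n(v))$, write
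\[
\mathfrak R(F)=\E\sup_{v\in\mathcal U}\sum_{n=1}^N\sigma_n|w_n|F_n(v).
\]
The identity $\min\{F,F'\}=\frac12(F+F')-\frac12|F-F'|$ and contraction give $\mathfrak R(\min\{F,F'\})\leq\mathfrak R(F)+\mathfrak R(F')$. Terms that do not depend on $v$ contribute nothing to $\mathfrak R$. The coordinates of $\xi$ are independent centered processes, so symmetrization gives
\[
\E\,\Xi\leq2\sum_{a\in\bA}\mathfrak R(\widehat Q_{n,a}v)
\leq2\sum_{a\in\bA}\Big\{\mathfrak R(Q_{s_n,a}v)+\mathfrak R(\widehat Q_{n,a}v-Q_{s_n,a}v)\Big\}.
\]
Fix $v^\circ\in\mathcal U$. The first term in braces equals
\[
\E\sup_{v\in\mathcal U}\Big\langle\sum_{n=1}^N\sigma_n|w_n|\,q_{s_n,a},\,v-v^\circ\Big\rangle_\nu\leq\sqrt C\,\varrho\,\|w\|_2.
\]
For the second, condition on the signs and apply (\ref{eq:rad}) with weights $b_{n,m}=\sigma_n|w_n|/M$. This bounds it by $4R\|w\|_2/\sqrt M$. Thus
\[
\E\,\Xi\leq\|w\|_2\Big(2A\sqrt C\,\varrho+\frac{8AR}{\sqrt M}\Big).
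\]
Replacing one vector $(X_m^{n,a})_{a\in\bA}$ changes $\Xi$ by at most $|w_n|/M$. By bounded differences, $\Xi\leq\E\,\Xi+\|w\|_2\sqrt{\tau/(2M)}$ with probability at least $1-e^{-\tau}$. The same argument for $-w$ completes the proof.
\end{proof}

\end{document}
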